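# Universal Polyhedral Surrogates of Polynomial Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Finocchiaro, Frongillo and Waggoner showed that each discrete loss is embedded by a polyhedral surrogate, which is then consistent for it. That surrogate depends on the target and can be exponentially large. We construct, in polynomial time, a single polyhedral surrogate with $\mathrm{poly}(n,b)$ linear pieces that is consistent for all discrete losses with $n$ labels and $b$-bit values. It embeds each such target once an auxiliary prediction is appended. For structured targets, $n$ can be replaced by the number of label features, even when inference is NP-hard. The surrogate satisfies both a linear regret bound with constant $2^{\mathrm{poly}(n,b)}$ and, for bounded targets, a square-root bound with polynomial constant. We also prove that the auxiliary prediction is necessary, and that this regret guarantee is optimal among polyhedral surrogates of subexponential size, up to the polynomials involved.

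## 1 Introduction

A learner facing a discrete prediction problem usually minimizes a convex surrogate loss and converts the result into a prediction through a link function. The surrogate should be consistent, so that minimizing it solves the original problem. It should also be small enough to optimize.

The embedding framework of Finocchiaro, Frongillo and Waggoner [6] meets the first requirement in full generality. Its main results, Theorems 1 and 2 of [6], show that any discrete target is embedded by a polyhedral (piecewise-linear convex) surrogate, and that an embedding supplies a calibrated link. A linear surrogate regret bound follows. The framework leaves the second requirement open. A $\{0,1\}$-valued target on $n$ labels can have exponentially many relevant reports, and an embedding must reproduce the loss of each.

We show that both requirements can be met, by a surrogate that does not depend on the target. Call a rational number *$b$-bit* if its numerator and denominator are at most $2^b$ in absolute value. A *padding* of $\ell$ is a loss of the form $(r,r')\mapsto\kappa\ell(r)+\ell'(r')$, where $\kappa>0$ and $\ell'$ is a discrete loss. A pair is optimal exactly when both of its entries are, so one solves $\ell$ by solving a padding and discarding $r'$.

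**Theorem 1.** *Given $n$ and $b$, one can construct in time $\mathrm{poly}(n,b)$ a polyhedral loss $L$ on $n$ labels, each coordinate of which is a maximum of $\mathrm{poly}(n,b)$ affine functions, with the following property. For every discrete loss $\ell$ with $b$-bit values, $L$ embeds a padding of $\ell$, and some link makes $L$ calibrated with respect to $\ell$.*

Theorem 5 in §5 gives the full statement. It replaces $n$ by the number $k$ of label features. It also provides a version of the surrogate with prediction dimension $k$, evaluated by a linear program of polynomial size. The link runs in polynomial time, apart from one call to inference for the target.

For $\{0,1\}$-valued targets, our surrogate has Bayes risk at most $1$, and surrogate regret $\epsilon$ implies target regret at most
$$\min\{2^{\mathrm{poly}(n)}\epsilon,\ 4(n+1)\sqrt\epsilon\}.$$
Neither the padding nor the shape of this bound can be avoided, even by tailoring the surrogate to the target. In the next statement, size is measured by linear programming formulations (§2.3), and the prediction dimension is unrestricted.

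**Theorem 2.** *For all sufficiently large $n$, there is a $\{0,1\}$-valued loss $\ell$ on $n$ labels with the following property. If $L$ is polyhedral, with size at most $2^{n/10}$ and Bayes risk at most $1$, then every regret bound $\zeta$ from $L$ to $\ell$, under every link, satisfies*
$$\zeta(\epsilon)\ \ge\ \frac1{16n}\min\{2^{n/4}\epsilon,\ \sqrt\epsilon\}\qquad(0\le\epsilon\le1).$$
*Moreover, every polyhedral loss embedding $\ell$ has size greater than $2^{n/10}$.*

Earlier general constructions achieve only some of these properties. Least-squares surrogates [3, 19] are small and depend only on the label features, but smooth strongly convex losses cannot have linear regret bounds [9]. Max-min surrogates [17] and the surrogate of [6] have linear bounds, but they share the target's Bayes risk, so our size lower bounds apply to them. Smooth surrogates with linear bounds appear in [2, 16]; evaluating the general one of Cao et al. [2] requires optimizing over the convex hull of all target reports. Work on prediction dimension [5, 20] counts the variables of a surrogate and leaves its size unrestricted.

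The closest work in technique concerns extended formulations. Hertrich and Loho [11] converted ReLU networks into pairs of linear programs, and observed that a polytope with a small formulation can have Minkowski summands with no small formulation. The recent paper [24] shows that polytopes with short rational vertices and a polynomial-time optimization algorithm are Minkowski differences of polytopes with small formulations. It does so by simulating that algorithm, together with the preprocessing of Frank and Tardos [8], in a piecewise-linear circuit. We also simulate Frank–Tardos preprocessing in such a circuit, and claim no priority for that idea. We need a version that assumes no optimization algorithm and serves all targets at once, and we prove that version in full.

After fixing notation in §2, we determine the optimal size of an embedding up to a factor of about $n$ (§3). We then build one polytope that serves all targets (§4), turn it into a surrogate (§5), and give examples (§6). Theorem 2 is proved in §7.

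## 2 Setting

### 2.1 Notation and Losses

Let $\mathcal Y$ be a set of $n$ labels and $\Delta_{\mathcal Y}$ the set of distributions on it. A loss is a map $L:\mathcal R\to\mathbb R^{\mathcal Y}_+$. It is *discrete* if the report set $\mathcal R$ is finite. It is *polyhedral* if $\mathcal R=\mathbb R^d$ and each $L(\cdot)_y$ is a maximum of finitely many affine functions. Its Bayes risk and regret are
$$\underline L(p)=\inf_r\langle p,L(r)\rangle,\qquad R_L(r,p)=\langle p,L(r)\rangle-\underline L(p).$$
The infimum is attained for discrete and polyhedral losses, and $\mathrm{prop}[L](p)$ denotes the set of minimizers.

We write $t_+=\max\{t,0\}$, $\mathbb B$ for the closed Euclidean unit ball, and $\mathrm{dist}_1$ for distance in $\|\cdot\|_1$. The support function of a polytope $P$ is $h_P(x)=\max_{v\in P}\langle v,x\rangle$. We call $P$ a *summand* of $Z$ if $Z=P+Q$ for some polytope $Q$.

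### 2.2 Calibration and Embedding

Let $\ell:\mathcal R\to\mathbb R_+^{\mathcal Y}$ be discrete, let $L$ be polyhedral, and let $\psi:\mathbb R^d\to\mathcal R$ be a link. The pair $(L,\psi)$ is *calibrated* if, for each $p$, the regret $R_L(u,p)$ is bounded away from zero on $\{u:\psi(u)\notin\mathrm{prop}[\ell](p)\}$. In this setting calibration is equivalent to consistency; see [6, §2.3].

A *regret bound* is a concave nondecreasing function $\zeta:\mathbb R_+\to\mathbb R_+$ such that
$$R_\ell(\psi(u),p)\le\zeta(R_L(u,p))\quad\text{for all }u,p.$$
By Jensen's inequality, the same bound then relates the excess risks under any data distribution. A linear regret bound implies calibration, because $\mathcal R$ is finite.

Following [6], $L$ *embeds* $\ell$ if there are a set $\mathcal S\subseteq\mathcal R$ meeting every $\mathrm{prop}[\ell](p)$ and an injection $\varphi:\mathcal S\to\mathbb R^d$ such that, for all $r\in\mathcal S$ and all $p$,
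$$L(\varphi(r))=\ell(r),\qquad r\in\mathrm{prop}[\ell](p)\iff\varphi(r)\in\mathrm{prop}[L](p).$$
We use this notion only through the following characterization.

**Fact 1** ([6, Proposition 2]). *A polyhedral loss $L$ embeds a discrete loss $\ell$ if and only if $\underline L=\underline\ell$.*

### 2.3 Size

The *extension complexity* $\mathrm{xc}(X)$ of a polyhedron $X$ is the least $s$ such that $X$ is an affine image of a polyhedron defined by $s$ linear inequalities. Linear equations are free, since they can be eliminated.

**Definition 1 (Pieces, size).** A polyhedral loss $L$ has *$s$ pieces* if each $L(\cdot)_y$ is a maximum of at most $s$ affine functions. Its *size* is the largest extension complexity of the epigraph of any $L(\cdot)_y$.

A loss with $s$ pieces has size at most $s$. Size is the more permissive measure: a sum of $s$ hinges has size at most $2s+1$, although it may need $2^s$ pieces. Our lower bounds are for size, while Theorem 1 bounds pieces.

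To turn constraints into penalties we use Hoffman's bound.

**Fact 2** ([12]; [22, Theorem 10.5]). *Let $W=\{w\in\mathbb R^d:Aw\le c\}$ be nonempty, let $\pi$ be affine, and put $\mathrm{viol}(w)=\max\{0,\max_i(Aw-c)_i\}$. There is a constant $C$ such that*
$$\mathrm{dist}_1(\pi(w),\pi(W))\le C\,\mathrm{viol}(w)\quad\text{for all }w.$$
*For rational data, such a $C$ can be computed in polynomial time.*

Indeed, if $A$ is integral with subdeterminants at most $\Delta$ in absolute value, the cited theorem gives a point of $W$ within $d\Delta\,\mathrm{viol}(w)$ of $w$ in $\|\cdot\|_\infty$. Hadamard's inequality bounds $\Delta$.

### 2.4 Structured Targets

In structured prediction the labels are numerous, but the loss often depends on them through few features.

**Definition 2.** A *feature map* is a map $\phi:\mathcal Y\to\mathbb B\subseteq\mathbb R^k$. The class $\mathcal L(\phi,b)$ consists of the discrete losses of the form
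$$\ell(r)_y=\langle a_r,\phi(y)\rangle+\beta_y,$$
where each $a_r\in\mathbb Q^k$ has $b$-bit entries and $\beta\in\mathbb R^{\mathcal Y}$. For such a representation, put $D_\ell=\max_{r,r'}\|a_r-a_{r'}\|_2$.

The features may be arbitrary real vectors. With $\phi(y)=e_y$, the class contains every discrete loss with $b$-bit values.

## 3 The Size of Embeddings

We first ask how small an embedding of the target itself can be. The answer is governed by the superprediction sets
$$S_\ell=\mathrm{conv}\,\ell(\mathcal R)+\mathbb R_+^{\mathcal Y},\qquad S_L=\{v:L(u)\le v\text{ for some }u\}.$$

**Lemma 1.** *If $L$ is polyhedral of size $s$, then $S_L$ is a polyhedron with $\mathrm{xc}(S_L)\le ns$. Moreover, $L$ embeds a discrete loss $\ell$ if and only if $S_L=S_\ell$.*

*Proof.* Express each of the $n$ conditions $L(u)_y\le v_y$ with at most $s$ inequalities and auxiliary variables, and project onto $v$. This gives the first claim.

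Both $S_L$ and $S_\ell$ are closed, convex and closed upward. By separation,
$$S_L=\{v:\langle p,v\rangle\ge\underline L(p)\text{ for all }p\in\Delta_{\mathcal Y}\},$$
while $\underline L(p)=\min_{v\in S_L}\langle p,v\rangle$. The same identities hold for $\ell$. Thus the two sets agree exactly when the Bayes risks do, and Fact 1 applies. ∎

This yields a quantitative form of [6, Theorem 1].

**Theorem 3.** *Every discrete loss $\ell$ is embedded by a polyhedral loss with $\mathrm{xc}(S_\ell)+1$ pieces. Every polyhedral loss embedding $\ell$ has size at least $\mathrm{xc}(S_\ell)/n$.*

*Proof.* The lower bound follows from Lemma 1. For the upper bound, write $S_\ell=\pi(W)$, where $W$ is defined by $\mathrm{xc}(S_\ell)$ inequalities. With $C$ from Fact 2, set $L(w)_y=\pi(w)_y+C\,\mathrm{viol}(w)$. Each $L(w)$ is coordinatewise at least some point of $S_\ell$, and $L(W)=S_\ell$. Hence $L$ is nonnegative and $S_L=S_\ell$. ∎

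As an example, consider splitting $m\ge3$ items into two clusters. A report is a vector $r\in\{\pm1\}^m$, taken up to global sign. A label $(\{i,j\},\sigma)$, with $\sigma\in\{\pm1\}$, says whether one pair of items belongs together. There are $n=m(m-1)$ labels, and
$$\ell^{\mathrm{cut}}(r)_{(\{i,j\},\sigma)}=\mathbb 1\{r_ir_j\ne\sigma\}.$$
For this target, changing the loss values while keeping the optimal reports does not help.

**Corollary 1.** *Let $\tilde\ell$ be a loss on the same reports with $\mathrm{prop}[\tilde\ell]=\mathrm{prop}[\ell^{\mathrm{cut}}]$. Every polyhedral loss embedding $\tilde\ell$ has size $2^{\Omega(m)}$.*

*Proof.* Write $\ell=\ell^{\mathrm{cut}}$. For distinct reports $r,r'$, let $p$ be proportional to $3\cdot\mathbf 1-\ell(r)-\ell(r')$, so that $p$ has full support. A report $z$ is optimal for $p$ exactly when it agrees with $r$ on all pairs where $r$ and $r'$ agree. This means that $z_ir_i$ is constant on $\{i:r_i=r'_i\}$ and on its complement. Thus only $r$ and $r'$ are optimal.

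The linear forms given by $\ell(r)-\ell(r')$ and $\tilde\ell(r)-\tilde\ell(r')$ therefore vanish at $p$ and have equal signs near $p$. They must be positive multiples of each other. No three distinct $\{0,1\}$-vectors are collinear, so the multiple is the same for all pairs within any triple of reports, and hence for all pairs. Consequently $S_{\tilde\ell}$ is a scaled translate of $S_\ell$.

All vectors $\ell(r)$ have the same coordinate sum, so $\mathrm{conv}\,\ell(\mathcal R)$ is a face of $S_\ell$. This face is affinely isomorphic to the cut polytope of the complete graph on $m$ vertices, whose extension complexity is $2^{\Omega(m)}$ [4, 7, 13]. Passing to a face cannot increase extension complexity, so Theorem 3 finishes the proof. ∎

## 4 One Polytope for All Targets

Padding a loss corresponds to taking a Minkowski sum, and a sum can have much smaller extension complexity than its summands. We now construct one small polytope that has every target polytope, suitably scaled, as a summand. Throughout, $\mathcal A_N=\{-N,\dots,N\}^k$.

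### 4.1 Circuits and sign patterns

A *circuit* on $\mathbb R^k$ is a sequence of functions
$$t_i(x)=\langle\alpha_i,x\rangle+\sum_{j<i}B_{ij}\,(t_j(x))_+,\qquad i=1,\dots,m,$$
with integer weights $\alpha_i\in\mathbb Z^k$ and $B_{ij}\in\mathbb Z$. Its *pattern* at $x$ is the vector $(\mathrm{sgn}\,t_i(x))_i\in\{-1,0,1\}^m$.

**Proposition 1.** *Given $k$ and $N$, one can construct in time $\mathrm{poly}(k,\log N)$ a circuit with the following property. If $x,x'\in\mathbb R^k$ have the same pattern, then $\mathrm{sgn}\langle a,x\rangle=\mathrm{sgn}\langle a,x'\rangle$ for all $a\in\mathcal A_N$.*

The proof is in §A. The Frank–Tardos algorithm produces $k$ integer vectors that determine all of these signs. A circuit is continuous, so it can follow the algorithm only when no comparison falls in a transition zone. We run $k^2+1$ copies with widely separated zones, and show that at each input some copy avoids its zones entirely.

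### 4.2 From circuits to polytopes

The next lemma stores the pattern of a circuit in the faces of a polytope.

**Lemma 2.** *Given a circuit with $m$ gates, one can compute in polynomial time a polytope $W_0\ni0$ defined by $2m$ integer inequalities, an integer linear map $\pi_0$, and an integer $\rho\ge2$, such that $Z_0=\pi_0(W_0)$ has the following properties.*

1. *The vertices of $Z_0$ are integral and have Euclidean norm less than $\rho$.*
2. *The face of $Z_0$ maximizing $\langle\cdot,x\rangle$ determines the pattern at $x$.*

*Proof.* For $j=m,\dots,1$, define
$$M_j=1+2\sum_{i>j}|B_{ij}|M_i,\qquad U_j(w)=M_j+\sum_{i>j}B_{ij}w_i.$$
The integers $M_j$ have polynomially many bits. Set
$$W_0=\{w\in\mathbb R^m:0\le w_j\le U_j(w)\text{ for all }j\},\qquad\pi_0(w)=\sum_jw_j\alpha_j.$$
By downward induction, the constraints with indices above $j$ imply $1\le U_j(w)\le2M_j$. Thus the points of $W_0$ are obtained by choosing $w_m,\dots,w_1$ in turn, each from an interval of positive length. We may take $\rho=2+2\sum_jM_j\|\alpha_j\|_1$.

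Fix $x$ and write $t_j=t_j(x)$. Substituting $\langle\alpha_i,x\rangle=t_i-\sum_{j<i}B_{ij}(t_j)_+$ gives
$$\sum_jM_j(t_j)_+-\langle\pi_0(w),x\rangle=\sum_j\Big[(U_j(w)-w_j)(t_j)_++w_j(-t_j)_+\Big].$$
On $W_0$, every term on the right is nonnegative, and all can be made zero simultaneously. The maximizers of $\langle\pi_0(\cdot),x\rangle$ therefore form the face
$$F_x=\{w\in W_0:\ w_j=U_j(w)\text{ if }t_j>0,\ \ w_j=0\text{ if }t_j<0\}.$$
Choosing an endpoint at each step gives an integer point of $F_x$. Every vertex of $Z_0$ equals $\pi_0(F_x)$ for some $x$, which proves (1).

Since the intervals have positive length, $t_j>0$ holds exactly when $w_j=U_j(w)$ throughout $F_x$. Likewise, $t_j<0$ holds exactly when $w_j=0$ throughout $F_x$. So $F_x$ determines the pattern. As $F_x$ is the preimage in $W_0$ of the maximizing face of $Z_0$, we obtain (2). ∎

**Theorem 4.** *Let $Z_0$ be obtained by applying Lemma 2 to the circuit of Proposition 1. Let $P\subseteq\mathbb R^k$ be a polytope of $\|\cdot\|_\infty$-diameter at most $1$, in which the difference of any two vertices is a real multiple of a vector in $\mathcal A_N$. Then $P$ is a summand of $Z_0$.*

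*Proof.* Consider the normal cone of $Z_0$ at a vertex. On its interior the maximizing face is constant, so the pattern is constant, and so is $\mathrm{sgn}\langle a,x\rangle$ for each $a\in\mathcal A_N$. A single vertex of $P$ is therefore optimal throughout the cone. Thus $g=h_{Z_0}-h_P$ is linear on each such cone.

Take two of these cones that share a facet. Let $z,z'$ be the corresponding vertices of $Z_0$, and let $v,v'$ be the optimal vertices of $P$. The shared facet spans $(z-z')^\perp$, so continuity of $h_P$ gives $v-v'=\tau(z-z')$ for some $\tau$. By integrality,
$$\|v-v'\|_\infty\le1\le\|z-z'\|_\infty,$$
so $\tau\le1$. Across the facet, the gradient of $g$ jumps by $1-\tau\ge0$ times the jump of the convex function $h_{Z_0}$.

It follows that $g$ is convex along every generic segment, since such a segment changes cones only through relative interiors of facets. By continuity, $g$ is convex. Being piecewise linear and positively homogeneous, it is the support function of a polytope $Q$. Hence $Z_0=P+Q$. ∎

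For $N=1$, the theorem makes every $0/1$-polytope in $\mathbb R^k$ a summand of one polytope of extension complexity $\mathrm{poly}(k)$. Hertrich and Loho [11, Theorem 4.7] observed that the permutahedron plays this role for matroid base polytopes. Lemma 2 is a variant of their passage from networks to linear programs, and $W_0$ is a deformed cube in the style of Klee and Minty [14]. The last proof is the usual argument for Shephard's summand criterion [23].

## 5 Consistency and Regret Transfer

The polytope $Z_0$ alone would give consistency and a linear regret bound. To control the regret at moderate accuracy as well, we add a close approximation of the Euclidean ball.

### 5.1 The surrogate

Small approximations of the ball are due to Ben-Tal and Nemirovski [1]. A short proof with rational data is given in §B.

**Lemma 3.** *For rational $\delta\in(0,1)$, one can compute in polynomial time a rational polytope, defined by $O(k\log(2k/\delta))$ inequalities, whose projection $E\subseteq\mathbb R^k$ satisfies $(1-\delta)\mathbb B\subseteq E\subseteq\mathbb B$.*

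**Construction 1 (Universal surrogate).** Given $k,b\ge1$, put $N=2^{2kb+b+1}$. Take $Z_0$ and $\rho$ as in Theorem 4, and $E$ from Lemma 3 with $\delta=\rho^{-2}$. Set
$$Z=\frac12E+\frac1{2\rho}Z_0.$$
Taking the product of the two formulations, write $Z=\pi(W)$, where $W=\{w:Aw\le c\}$ is a polytope and $\pi$ is linear. Let $C$ be as in Fact 2. For a feature map $\phi$, define
$$L^{\mathrm{low}}(u)_y=1+\langle u,\phi(y)\rangle+\mathrm{dist}_1(u,Z),\qquad u\in\mathbb R^k,$$
$$L^{\max}(w)_y=1+\langle\pi(w),\phi(y)\rangle+C\,\mathrm{viol}(w).$$

**Construction 2 (Link).** Given $u\in\mathbb R^k$, let $z$ be a nearest point of $Z$ in $\|\cdot\|_1$. Write $z$ as a convex combination of at most $k+1$ vertices of $Z$, and let $z^*$ be a vertex of largest weight. Choose $\xi(u)$ so that $z^*$ is the unique minimizer of $\langle\cdot,\xi(u)\rangle$ on $Z$. For $\ell\in\mathcal L(\phi,b)$, the link for $L^{\mathrm{low}}$ is
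$$\psi(u)\in\arg\min_r\langle a_r,\xi(u)\rangle.$$
The link for $L^{\max}$ is $\psi\circ\pi$.

### 5.2 Consistency and regret bounds

**Theorem 5.** *The data $A,c,\pi,C$ and the number $K=2\rho(k+1)$ depend only on $k$ and $b$, and are computable in time $\mathrm{poly}(k,b)$. The loss $L^{\mathrm{low}}$ has dimension $k$ and size $\mathrm{poly}(k,b)$. The loss $L^{\max}$ has dimension $\mathrm{poly}(k,b)$ and $\mathrm{poly}(k,b)$ pieces. Both are nonnegative and have Bayes risk at most $1$.*

*Let $L$ be either loss, let $\ell\in\mathcal L(\phi,b)$, and let $\psi$ be the corresponding link. Then the following hold.*

1. *$L$ embeds a padding of $\ell$.*
2. *For all $u$ and $p$,*
$$R_\ell(\psi(u),p)\le D_\ell\min\Big\{K\,R_L(u,p),\ 4\sqrt{(k+1)R_L(u,p)}\Big\}.$$
*In particular, $(L,\psi)$ is calibrated with respect to $\ell$.*
3. *The map $\xi$ depends on neither $\ell$ nor $\phi$, and can be evaluated in polynomial time on rational inputs.*

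*Proof.* The claims about running time, dimension and size follow from Proposition 1, Lemmas 2 and 3, and Fact 2. Note that the epigraph of $\mathrm{dist}_1(\cdot,Z)$ needs only $2k+1$ inequalities beyond those of $W$.

*Bayes risks.* The polytope $Z$ contains $0$ and lies in the interior of $\mathbb B$. Hence $\Lambda(z)_y=1+\langle z,\phi(y)\rangle$ is bounded below on $Z$ by a positive constant. If $z\in Z$ is nearest to $u$, then
$$L^{\mathrm{low}}(u)\ge\Lambda(z),\tag{1}$$
because $|\langle u-z,\phi(y)\rangle|\le\|u-z\|_1$. Equality holds for $u\in Z$. Also $L^{\max}(w)\ge L^{\mathrm{low}}(\pi(w))$, with equality on $W$. Writing $\mu_p=\sum_yp_y\phi(y)$, we find that both losses are nonnegative and have Bayes risk
$$\underline L(p)=1+\min_{z\in Z}\langle z,\mu_p\rangle\le1.\tag{2}$$
In particular $R_{L^{\max}}(w,p)\ge R_{L^{\mathrm{low}}}(\pi(w),p)$, so it suffices to treat $L=L^{\mathrm{low}}$.

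*The target as a summand.* Let $P=\mathrm{conv}\{a_r\}$ and $D=D_\ell$. If $D=0$, statement 2 is trivial, and for statement 1 we may replace $D$ by $1$. Multiplying $a_r-a_{r'}$ by the product of the $2k$ denominators gives a vector in $\mathcal A_N$. Theorem 4 therefore applies to $P/D$, and for some polytope $Q$,
$$Z=\tfrac12E+\kappa_0P+Q,\qquad\kappa_0=\frac1{2\rho D}.\tag{3}$$

*Statement 1.* For $0<\kappa\le\kappa_0$, we have $Z=\kappa P+Q_\kappa$, where $Q_\kappa=\frac12E+(\kappa_0-\kappa)P+Q$. On the vertices $q$ of $Q_\kappa$, define
$$\ell'(q)_y=1+\langle q,\phi(y)\rangle-\kappa\beta_y.$$
Then $\kappa\ell(r)+\ell'(q)=\Lambda(\kappa a_r+q)$. The right side is bounded below by a positive constant independent of $\kappa$, so $\ell'$ is nonnegative for small $\kappa$. The points $\kappa a_r+q$ have convex hull $Z$. This padding thus has Bayes risk (2), and Fact 1 gives the embedding.

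*Statement 2.* Fix $u$ and $p$, and write $\mu=\mu_p$ and $r=\psi(u)$. Rescale $\xi=\xi(u)$ to have Euclidean norm $1$. For a point $v$ of a polytope $X$, put
$$\mathrm{gap}_X(v)=\langle v,\mu\rangle-\min_{v'\in X}\langle v',\mu\rangle\ge0.$$
Let $g=\mathrm{gap}_Z(z^*)$. The weight of $z^*$ is at least $1/(k+1)$, so (1) and (2) give
$$g\le(k+1)\,\mathrm{gap}_Z(z)\le(k+1)R_L(u,p).\tag{4}$$

Choose $e\in E$ and $q\in Q$ minimizing $\langle\cdot,\xi\rangle$. By (3), the point $\frac12e+\kappa_0a_r+q$ minimizes $\langle\cdot,\xi\rangle$ on $Z$, so it equals $z^*$. Gaps add under Minkowski sums, and therefore
$$g\ge\tfrac12\mathrm{gap}_E(e)+\kappa_0R_\ell(r,p).\tag{5}$$
In particular $R_\ell(r,p)\le2\rho Dg$. Together with (4), this is the linear bound.

For the other bound, it suffices to show $R_\ell(r,p)\le4D\sqrt g$. When $g\le\delta=\rho^{-2}$, this follows from $2\rho Dg\le2D\sqrt g$. Suppose then that $g>\delta$, and write $\mu=t\nu$ with $\|\nu\|_2=1$ and $0<t\le1$.

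Since $(1-\delta)\mathbb B\subseteq E\subseteq\mathbb B$, we have $\langle e,\xi\rangle\le-(1-\delta)$, and hence $\|e+\xi\|_2^2\le2\delta$. The same inclusions and (5) give
$$t^2\|e+\nu\|_2^2\le2t(1+\langle e,\nu\rangle)\le2\,\mathrm{gap}_E(e)+2\delta\le4g+2\delta.$$
Let $r'$ be optimal for $p$. The choice of $r$ gives $\langle a_r-a_{r'},\xi\rangle\le0$, so
$$R_\ell(r,p)\le t\langle a_r-a_{r'},\nu-\xi\rangle\le D\big(\sqrt{4g+2\delta}+\sqrt{2\delta}\big)\le(\sqrt6+\sqrt2)D\sqrt g\le4D\sqrt g.$$

*Statement 3.* The nearest point $z$ is found by linear programming. For the remaining steps we use [10, §§6.4–6.5]: given an optimization or separation oracle for a rational polytope whose vertices or facets have polynomial encoding length, one can compute Carathéodory decompositions and relative interior points in polynomial time.

Linear programming over $W$ is an optimization oracle for $Z$, so we can find $z^*$. It is also a separation oracle for the full-dimensional polytope
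$$\{\xi\in[-1,1]^k:\langle z'-z^*,\xi\rangle\ge0\text{ for all vertices }z'\text{ of }Z\}.$$
Any interior point of this polytope serves as $\xi(u)$. ∎

Taking $\phi(y)=e_y$ and $L=L^{\max}$ proves Theorem 1. For $\{0,1\}$-valued targets we have $D_\ell\le\sqrt n$, which gives the bound quoted in §1.

Linking through the heaviest term of a convex decomposition follows Cao et al. [2]. They decompose over the target's reports, whereas Construction 2 decomposes over the vertices of $Z$ and consults the target only at the end. The summand $E$ acts as a polyhedral approximation of the spherical scoring rule.

## 6 Application to Specific Targets

To apply Theorem 5, one only has to exhibit a feature map. For hypotheses linear in their parameters, empirical risk minimization with $L^{\max}$ is then a single linear program with $\mathrm{poly}(k,b)$ constraints per example.

### 6.1 Clustering from pairwise labels

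The loss $\ell^{\mathrm{cut}}$ has a consistent polyhedral surrogate with $\mathrm{poly}(m)$ pieces, although its embeddings have size $2^{\Omega(m)}$. Computing the Bayes risk of any embedding is also NP-hard. Indeed, under the uniform distribution on the labels $(\{i,j\},-1)$ for the edges of a graph, the Bayes risk determines the maximum cut. With our surrogate, training is tractable and the hardness is confined to the last step of the link.

### 6.2 Ranking

Let the reports be permutations $\sigma$ of $m$ items. We use the low-rank representations of [19].

For *pairwise disagreement*, a label is a set $y$ of ordered pairs, and the loss is $\frac1m\sum_{(i,j)\in y}\mathbb 1\{\sigma(i)>\sigma(j)\}$. Take $\phi(y)$ to be the indicator vector of $y$ divided by $m$. Then $k=m(m-1)$ and $b=1$.

For *average precision*, a label is a nonzero $y\in\{0,1\}^m$, and
$$\ell(\sigma)_y=1-\sum_{i\le j}\frac{y_iy_j}{\|y\|_1}\cdot\frac1{\max\{\sigma(i),\sigma(j)\}}.$$
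Take $\phi(y)_{ij}=y_iy_j/\|y\|_1$. Then $k=m(m+1)/2$ and $b=\lceil\log_2m\rceil$.

Both targets have exponentially many labels and reports. By Theorem 5, both have consistent polyhedral surrogates with $\mathrm{poly}(m)$ pieces.

### 6.3 Real-valued losses

Theorem 5 applies to every discrete loss after rescaling. Suppose $\ell$ takes the real values $\omega_1,\dots,\omega_t$, scaled so that $\|\omega\|_2\le1$. Put $\phi(y)=e_y\otimes\omega$ and $(a_r)_{y,j}=\mathbb 1\{\ell(r)_y=\omega_j\}$. Then $\ell\in\mathcal L(\phi,1)$, so $\mathrm{poly}(n,t)$ pieces suffice, however many reports $\ell$ has.

## 7 Limits of Small Surrogates

We now prove Theorem 2. The idea is to hide a decision threshold at a random position on each of exponentially many segments in the simplex. A bounded Bayes risk is nearly linear at most positions, and a small surrogate has too few parameters to bend at all of the hidden ones.

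### 7.1 Flat intervals

Put $m=\lfloor(n-1)/3\rfloor$. We use the $3m+1$ labels
$$(i,c)\in[m]\times\{0,1\},\qquad j\in[m],\qquad\star.$$
Any remaining labels receive zero probability and zero target loss.

For $x\in\{0,1\}^m$ and $t\in[0,1]$, let $p_{x,t}$ put mass $t/(m+2)$ on $\star$ and mass $2^{-j}/(m+2)$ on each $j$. It spreads the rest equally over the $m$ labels $(i,x_i)$, each of which thus gets at least $1/(m+2)$. Note that $p_{x,t}$ is affine in $t$.

A *scale* is a number $\eta=2^{-l}$ with $l\in\{2,\dots,m-2\}$. At scale $\eta$, divide $[\frac14,\frac34]$ into $1/(2\eta)$ intervals of length $\eta$. For such an interval $I=[t_-,t_+]$ with midpoint $t_0$, set
$$\Delta_L(x,I)=2\underline L(p_{x,t_0})-\underline L(p_{x,t_-})-\underline L(p_{x,t_+})\ge0.$$
Call $(x,I)$ *flat* if $\Delta_L(x,I)\le16\eta^2$. The *table* of $L$ is the set of its flat pairs, over all scales.

**Lemma 4.** *If $0\le\underline L\le1$, then for every $x$ and every scale $\eta$, at least $1/(4\eta)$ intervals are flat.*

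*Proof.* The function $t\mapsto\underline L(p_{x,t})$ is concave from $[0,1]$ to $[0,1]$. Its chord slopes within $[\frac14,\frac34]$ therefore lie in $[-4,4]$. Each $\Delta_L(x,I)$ is $\eta/2$ times the drop in chord slope between the two halves of $I$. These quantities sum to at most $4\eta$, so at most $1/(4\eta)$ of them exceed $16\eta^2$. ∎

**Lemma 5.** *Polyhedral losses of size at most $s$, in all dimensions and with arbitrary real coefficients, have at most $2^{O((ns)^3)}$ distinct tables.*

The proof, in §C, counts sign patterns of polynomials.

### 7.2 A hard target

*Proof of Theorem 2.* For $f:\{0,1\}^m\to\{0,1\}^m$, define a loss $\ell$ with reports $(x,\sigma)\in\{0,1\}^m\times\{0,1\}$ by
$$\ell(x,\sigma)_{(i,c)}=\mathbb 1\{x_i\ne c\},\qquad\ell(x,\sigma)_j=\sigma f(x)_j,\qquad\ell(x,\sigma)_\star=1-\sigma.$$
Put $\tau_x=\sum_j2^{-j}f(x)_j$. Under $p_{x,t}$, report $(x,0)$ has expected loss $t/(m+2)$ and report $(x,1)$ has expected loss $\tau_x/(m+2)$. Every other report has expected loss at least $1/(m+2)$.

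Suppose that $(x,I)$ is flat for $L$ at scale $\eta$, and that $\tau_x$ lies in the middle half of $I$. Then every target report has regret at least $\eta/(4(m+2))$ under one of $p_{x,t_-}$ and $p_{x,t_+}$. On the other hand, if $u$ is $L$-optimal for $p_{x,t_0}$, then
$$R_L(u,p_{x,t_-})+R_L(u,p_{x,t_+})=\Delta_L(x,I)\le16\eta^2.$$
Whatever $\psi(u)$ is, every regret bound must therefore satisfy
$$\zeta(16\eta^2)\ge\frac{\eta}{4(m+2)}.\tag{6}$$

Now choose $f$ uniformly at random. The thresholds $\tau_x$ are then independent and uniform on the multiples of $2^{-m}$ in $[0,1)$. Fix a scale, and fix the table of a loss with $\underline L\le1$. By Lemma 4, for each $x$ the middle halves of the flat intervals have total length at least $1/8$. Their endpoints are multiples of $2^{-m}$, so they contain $\tau_x$ with probability at least $1/8$. The probability that this fails for every $x$ is at most $(7/8)^{2^m}$.

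Take a union bound over all scales and over the tables of all losses with $\underline L\le1$ and size at most $2^{n/10}$. By Lemma 5, the total failure probability is at most
$$m\cdot2^{O(n^32^{3n/10})}\cdot(7/8)^{2^m}.$$
This tends to zero, since $m\ge n/3-1$. For large $n$, we can thus fix $f$ so that (6) holds at every scale, for every such $L$ and every link.

The numbers $16\eta^2$ run through the powers of $4$ from $\epsilon_0=4^{4-m}$ to $1$. For $\epsilon_0\le\epsilon\le1$ and large $n$, monotonicity and (6) give
$$\zeta(\epsilon)\ge\frac{\sqrt\epsilon}{32(m+2)}\ge\frac{\sqrt\epsilon}{16n}.$$
For $\epsilon\le\epsilon_0$, concavity gives
$$\zeta(\epsilon)\ge\frac{\epsilon}{\epsilon_0}\zeta(\epsilon_0)\ge\frac{2^{m-4}\epsilon}{16n}\ge\frac{2^{n/4}\epsilon}{16n}.$$
This proves the first claim.

Finally, suppose a polyhedral $L$ embeds $\ell$. Then $\underline L=\underline\ell\le1$. By Lemma 1 and Carathéodory's theorem, each $L(u)$ is coordinatewise at least a convex combination of at most $n+1$ vectors $\ell(r)$. Linking to a report of largest weight gives the regret bound $\zeta(\epsilon)=(n+1)\epsilon$. For large $n$ and small $\epsilon>0$, this violates the first claim unless $L$ has size greater than $2^{n/10}$. ∎

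Counting arguments for extension complexity go back to Rothvoß [21]. Square-root lower bounds on regret transfer were known for smooth, strongly convex surrogates [9]. Theorem 2 shows that small polyhedral surrogates face the same barrier until the regret is exponentially small.

### 7.3 Dependence on precision

The parameter $b$ cannot be dropped from Theorem 1. Take two labels, an even $b$, and $M=2^{b/2}$, and let $\ell(j)=(j^2,(M-j)^2)$ for $j=0,\dots,M$. Report $j$ is uniquely optimal for $p_j=(1-j/M,\,j/M)$.

Let $L$ be a calibrated polyhedral surrogate of size $s$. Each $\langle p_j,\cdot\rangle$ is minimized over $S_L$ at a vertex, and each vertex has the form $L(u)$. Calibration forces these $M+1$ vertices to be distinct. Since $\mathrm{xc}(S_L)\le2s$, there are at most $4^s$ vertices. Hence $s\ge b/4$.

## 8 Conclusion

Consistent polyhedral surrogates can be chosen of polynomial size and independent of the target, provided one embeds a padding of the target. Embeddings of the target itself can require exponential size, and so can polynomial linear regret constants. Three questions remain.

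**Smaller constructions.** Our polynomial has large degree, because the circuit simulates lattice basis reduction. The surrogate is not meant for practical use as it stands. Direct constructions for ranking or clustering would be valuable.

**The linear constant.** For $\{0,1\}$-valued targets, the best worst-case constant at polynomial size lies between $2^{\Omega(n)}$ and $2^{\mathrm{poly}(n)}$. We do not know the right exponent, nor an explicit target satisfying Theorem 2.

**Prediction dimension.** The loss $L^{\mathrm{low}}$ has dimension $k$, while some targets admit polyhedral surrogates of much lower dimension [5]. It is open whether polynomial size is always attainable near the minimum dimension.

## A Proving Proposition 1

A *wire* is an integer linear combination of the inputs and the gate outputs $(t_j)_+$. Since $\max\{f,g\}=g+(f-g)_+$, maxima, minima and absolute values of wires become wires after adding gates. To *record* a wire is to add it as a new $t_i$, so that its sign appears in the pattern.

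We use simultaneous Diophantine approximation in the following form.

**Fact 3** ([15, Proposition 1.39]). *A polynomial-time algorithm, given $\hat x\in\mathbb Q^k$ and rational $\theta\in(0,1)$, finds $q\in\mathbb Z$ and $v\in\mathbb Z^k$ with $\|q\hat x-v\|_\infty\le\theta$ and $1\le q\le2^{k(k+1)/4}\theta^{-k}$.*

Fix the parameters
$$\theta=\frac1{4kN},\quad\bar q=2^{k^2}\theta^{-k},\quad J=\lceil\log_2(2\bar q/\theta)\rceil,\quad H=2^{J+1}(2\bar q)^k,\quad G=k\cdot k!\,H^k.$$
The number $J$ and the bit lengths of the others are $\mathrm{poly}(k,\log N)$.

### A.1 One round

A *round* has an integer parameter $T\ge2^J$. It takes wires $x_1,\dots,x_k$, computes $\nu=\|x\|_\infty$, and then performs three steps.

*Step 1: digits.* For each coordinate $i$, put $e_{i,0}=x_i$. For $j=1,\dots,J$, put
$$\gamma_{ij}=\min\{\nu,\ (Te_{i,j-1}-\nu)_+\},\qquad e_{i,j}=2e_{i,j-1}+\nu-2\gamma_{ij}.$$
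Call the test $(i,j)$ *ambiguous* if
$$\nu<Te_{i,j-1}<2\nu.$$
Record $Te_{i,j-1}-\nu$ and $Te_{i,j-1}-2\nu$, so that the pattern shows which tests are ambiguous. The round is *clean* if none are. In a clean round with $\nu>0$, each $\gamma_{ij}$ is $0$ or $\nu$, and we read it as a bit. These bits specify the vector
$$\hat x_i=\sum_{j=1}^J2^{-j}\,(2\gamma_{ij}/\nu-1)\in[-1,1].$$

*Step 2: approximation.* By the standard simulation of algorithms by Boolean circuits, we can construct in polynomial time a circuit of AND and NOT gates that maps these $kJ$ bits to the output $(q,v)$ of Fact 3. It outputs the binary digits of $q$ and of the positive and negative parts of each $v_i$. Note that $|v_i|\le q\le\bar q$. Implement this circuit on wires with values in $\{0,\nu\}$, using the minimum for AND and $\gamma\mapsto\nu-\gamma$ for NOT. Record its output wires.

*Step 3: residual.* Each $\nu v_i$ is an integer combination of output wires. If a wire $\gamma$ encodes the bit $c$, then $\max\{-\gamma,\min\{\gamma,x_i\}\}=cx_i$, because $|x_i|\le\nu$. Combining these products over the binary digits of $q$ gives $qx_i$. The round outputs the resulting wires for
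$$x^+=qx-\nu v.$$

All of these wires are defined for every input. They have the stated meaning when the round is clean and $x\ne0$. When $x=0$, every wire vanishes and the round is clean; we then read the output as $v=0$ and $x^+=0$.

The next lemma is the argument of Frank and Tardos [8], applied to approximate digits.

**Lemma 6.** *In a clean round, for every $a\in\mathcal A_N$,*
$$\mathrm{sgn}\langle a,x\rangle=\begin{cases}\mathrm{sgn}\langle a,v\rangle&\text{if }\langle a,v\rangle\ne0,\\ \mathrm{sgn}\langle a,x^+\rangle&\text{otherwise.}\end{cases}$$
*If $x\ne0$, then $x^+$ has strictly smaller support than $x$.*

*Proof.* The case $x=0$ is immediate, so assume $\nu>0$. We claim that
$$-\nu\le e_{i,j}\le(1+2^j/T)\nu.$$
This holds for $j=0$. If $\gamma_{ij}=\nu$, then $e_{i,j-1}\ge0$ and $e_{i,j}=2e_{i,j-1}-\nu$. If $\gamma_{ij}=0$, then $e_{i,j-1}\le\nu/T$ and $e_{i,j}=2e_{i,j-1}+\nu$. In both cases the claim passes from $j-1$ to $j$.

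Since $T\ge2^J$, we get $|e_{i,J}|\le2\nu$. Unrolling the recursion gives $e_{i,J}=2^J(x_i-\nu\hat x_i)$. Hence $\|x/\nu-\hat x\|_\infty\le2^{1-J}\le\theta/\bar q$, and
$$\|qx/\nu-v\|_\infty\le2\theta=\frac1{2kN}.$$
It follows that $|\langle a,x^+\rangle|\le\nu/2$. The sign rule now follows from $q\langle a,x\rangle=\nu\langle a,v\rangle+\langle a,x^+\rangle$, as $\langle a,v\rangle$ is an integer.

If $x_i/\nu\in\{-1,0,1\}$, then $qx_i/\nu-v_i$ is an integer of absolute value at most $1/2$, so $x_i^+=0$. Thus zero coordinates stay zero, and a coordinate of largest absolute value becomes zero. ∎

### A.2 Separating the scales

A *track* with parameter $T$ consists of $k$ consecutive rounds with that parameter. The first takes the circuit input $x$, and each later round takes the preceding residual. A track is clean if all of its rounds are. To find a clean track, we show that short integer forms in $x$ take values at only a few scales.

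**Lemma 7.** *For every $x\in\mathbb R^k$, the nonzero values $|\langle h,x\rangle|$ with $h\in\mathcal A_H$ are covered by at most $k$ intervals $[\lambda_i,G\lambda_i]$ with $\lambda_i>0$.*

*Proof.* For $i=1,\dots,k$, choose $h_i\in\mathcal A_H\setminus\mathrm{span}(h_1,\dots,h_{i-1})$ minimizing $\lambda_i=|\langle h_i,x\rangle|$. Then $\lambda_1\le\dots\le\lambda_k$.

Given a nonzero $h\in\mathcal A_H$, let $i$ be least with $h\in\mathrm{span}(h_1,\dots,h_i)$. The choice of $h_i$ gives $|\langle h,x\rangle|\ge\lambda_i$. Cramer's rule, applied to a nonsingular $i\times i$ integer submatrix, bounds the coefficients of $h$ in the basis $h_1,\dots,h_i$ by $k!\,H^k$. Hence $|\langle h,x\rangle|\le G\lambda_i$. Intervals with $\lambda_i=0$ can be discarded. ∎

**Lemma 8.** *For every $x\in\mathbb R^k$, at least one of the tracks with parameters $T_l=(2G^2)^l$, for $l=1,\dots,k^2+1$, is clean.*

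*Proof.* All of these parameters are at least $2^J$. Suppose the track with parameter $T$ is not clean. Consider its first ambiguous test, ordering tests by round, then coordinate, then digit.

In each earlier round, $\nu$ is a coordinate of that round's input up to sign, and $q,|v_i|\le\bar q$. By induction, each input coordinate of the current round equals $\langle h,x\rangle$ for an integer vector $h$ with $\|h\|_\infty\le(2\bar q)^k$. The same holds for the current $\nu$.

The tested value $e=e_{i,j-1}$ is $2^{j-1}$ times an input coordinate plus $c\nu$, for an integer $c$ with $|c|<2^{j-1}$. Thus both $\nu$ and $e$ have the form $\langle h,x\rangle$ with $h\in\mathcal A_H$. The bound $H$ does not depend on $T$.

Ambiguity implies that $\nu,e>0$ and $\nu/e<T<2\nu/e$. By Lemma 7, for some indices $i',i''$,
$$T\in\Big(\frac{\lambda_{i'}}{G\lambda_{i''}},\ \frac{2G\lambda_{i'}}{\lambda_{i''}}\Big).$$
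There are at most $k^2$ such open intervals, and they do not depend on $T$. The endpoints of each have ratio $2G^2$, so each contains at most one $T_l$. Hence at most $k^2$ tracks fail to be clean. ∎

### A.3 The full circuit

*Proof of Proposition 1.* Run the $k^2+1$ tracks of Lemma 8 on the same input. There are polynomially many wires, each formed from earlier ones with coefficients of polynomial bit length. The expanded weights $\alpha_i$ and $B_{ij}$ therefore have polynomial bit length and can be computed in polynomial time.

Suppose $x$ and $x'$ have the same pattern, and choose a track that is clean at $x$. The recorded tests show that it is also clean at $x'$. The recorded output bits show that its rounds produce the same vectors $v^{(1)},\dots,v^{(k)}$ on both inputs.

By Lemma 6, the final residual is zero on both inputs. For $a\in\mathcal A_N$, the same lemma shows that $\langle a,x\rangle$ and $\langle a,x'\rangle$ both have the sign of the first nonzero $\langle a,v^{(i)}\rangle$, and both vanish if there is none. ∎

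## B Approximating the Ball

The proof uses the sawtooth approximation of the square function [26].

*Proof of Lemma 3.* Let $M$ be the least integer with $k4^{-M}\le\delta$. Let $E$ be the projection onto $u$ of the polytope defined by
$$|u_i|\le s_{i0}\le1,\qquad0\le s_{ij}\le2\min\{s_{i,j-1},\,1-s_{i,j-1}\}\quad(1\le j\le M),$$
$$\sum_{i=1}^k\Big(s_{i0}-\sum_{j=1}^M4^{-j}s_{ij}\Big)\le1.$$

Put $\omega(s)=s(1-s)$. If $s'=2\min\{s,1-s\}$, then $\omega(s)=(s'+\omega(s'))/4$. The function $s'+\omega(s')$ is increasing on $[0,1]$. Hence feasible variables satisfy
$$\omega(s_{i0})\ge\sum_{j=1}^M4^{-j}s_{ij}+4^{-M}\omega(s_{iM}),$$
with equality when each $s_{ij}$, $j\ge1$, attains its upper bound.

The $i$th summand of the last constraint is therefore at least $s_{i0}^2\ge u_i^2$, which gives $E\subseteq\mathbb B$. Conversely, take $s_{i0}=|u_i|$ and let the later variables attain their upper bounds. The $i$th summand is then at most $u_i^2+4^{-M}$. If $\|u\|_2\le1-\delta$, the sum is at most $(1-\delta)^2+\delta\le1$, so $u\in E$. ∎

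## C Counting Tables

**Fact 4** ([18, 25]). *For $M\ge v$, any $M$ real polynomials of degree at most $D$ in $v$ variables realize at most $(O(DM/v))^v$ sign vectors in $\{-1,0,1\}^M$.*

*Proof of Lemma 5.* We may assume that $s$ is a positive integer. Put $S=ns$. By Lemma 1, $S_L=\pi(W)$ for an affine map $\pi$ and a polyhedron $W=\{w\in\mathbb R^d:Aw\le c\}$ with $S$ rows, some possibly trivial.

The set $S_L$ contains no line, so the linear part of $\pi$ vanishes on $\ker A$. Restricting to a complement of $\ker A$, we may assume that $A$ has full column rank $d\le S$. Then $\underline L(p)$ is the minimum of $\langle p,\pi(w)\rangle$ over the basic feasible solutions $w_B=A_B^{-1}c_B$, where $B$ ranges over sets of $d$ rows.

Fix $d$, and regard the entries of $A$, $c$ and $\pi$ as at most $4S^2$ real variables. By Cramer's rule, the table of $L$ is determined by the signs of the following expressions, with denominators cleared:

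1. the determinants $\det A_B$;
2. the slack of each constraint at each $w_B$;
3. the difference between the objective values of two bases, at each $p_{x,t}$ with $t$ a multiple of $2^{-m}$;
4. for each pair $(x,I)$ and each three bases, the expression $\Delta_L(x,I)-16\eta^2$, with the three Bayes risks replaced by the objective values of those bases.

The first three families identify an optimal basis at each relevant distribution. The first and fourth then decide flatness.

There are at most $2^S$ bases, and $2^{O(n)}$ relevant distributions and pairs. So we have $2^{O(S)}$ polynomials, each of degree at most $3S+1$. Fact 4 bounds the number of their sign vectors by $2^{O(S^3)}$. Summing over $0\le d\le S$ completes the proof. ∎
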